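# Projection SPSA on Subanalytic Feasible Sets without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Key Words**—Optimization; stochastic approximation; SPSA; constraint qualification; Lipschitz stratification.

**Abstract**—This paper studies the projection SPSA algorithm, which takes two noisy loss measurements per iteration, both inside the feasible set. It is shown that no constraint qualification is needed where this set is subanalytic, for instance where the constraints are real analytic. The set is assumed compact and equal to the closure of its interior, and the loss is continuously differentiable and satisfies a Sard condition. Under the usual conditions on gains and noise, the iterate converges almost surely to the set of points at which no feasible Lipschitz vector field gives descent. Such points are Kuhn–Tucker points wherever the Mangasarian–Fromovitz condition holds. An error bound can replace that condition if the perturbation size decays slowly enough, under mild further conditions on gains and noise. An example shows that the restriction on the decay cannot be dropped.

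## 1. *Introduction*

Simultaneous perturbation stochastic approximation (SPSA) minimizes a loss function of $p$ parameters from two noisy measurements per iteration (Spall, 1992). When the measurements are made on a real system, they must respect its operating constraints. Sadegh (1997) gave a projection SPSA algorithm with this property. His Proposition 1, derived from Kushner and Clark (1978), asserts almost-sure convergence to the Kuhn–Tucker set when the active constraint gradients are linearly independent at every boundary point. This hypothesis excludes cusps, pinch points and re-entrant corners.

Later work on gradient-free constrained methods includes penalty functions (Wang and Spall, 2008), switch updating (Jia *et al.*, 2023), nonsmooth losses (Paul and Bhatnagar, 2025) and statistical inference (Ye and Na, 2026). For the projection method itself, Borowski and Miasojedow (2025) give a complete proof on boxes under general noise, and Davis *et al.* (2025) treat proximally smooth sets. The closest result to ours is that of Davis *et al.* (2020). They prove that the projected stochastic subgradient method has Clarke stationary limit points on closed tame sets, with no constraint qualification, provided that the noise has locally bounded variance.

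The SPSA gradient estimate does not have bounded variance. If $a_k$ is the step size and $c_k\to0$ the perturbation size, a projection can move the iterate by an amount of order $a_k/c_k$, while the gradient moves it only by $O(a_k)$. Normal directions that are merely close to orthogonal to the motion can therefore no longer be neglected. Indeed, the conclusion of Davis *et al.* (2020) is false for SPSA (Proposition 2).

We prove convergence of Sadegh's algorithm, with his gains, when each point of the feasible set either satisfies the Mangasarian–Fromovitz condition or has a neighborhood in which the set is subanalytic. The loss needs one continuous derivative instead of three. In place of the stability conditions that Sadegh takes over from Spall (1992), we use the Sard condition customary in the ODE method (Benaïm, 1999; Davis *et al.*, 2020). It holds automatically if the set is subanalytic and the loss is subanalytic or of class $C^p$.

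The main tool is a construction of functions whose gradients are Lipschitz and *exactly* orthogonal to all normals of a subanalytic set. A projection changes such a function only to second order. Test functions with boundary conditions go back to Stroock and Varadhan (1971). Drusvyatskiy and Larsson (2015) construct $C^1$ functions with gradients tangent to a stratification, and smoother ones under a flatness hypothesis. We obtain Lipschitz gradients without flatness from the Lipschitz stratifications of Mostowski (1985) and Parusiński (1994). Refined stratifications have been used in other ways for subgradient methods by Bianchi *et al.* (2024) and Lai and Song (2025).

Section 2 describes the algorithm and proves the convergence result. Section 3 gives two examples, the second of which shows the limits of the result. Section 4 contains concluding remarks.

## 2. *Projection SPSA algorithm and strong convergence*

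Consider
$$\min_{\theta\in G}L(\theta),$$
where $L$ is continuously differentiable on an open set containing $G\subset\mathbb R^p$, and let $g=\nabla L$. We write $B(x,r)$ for a ball and $C$ for constants that may change from line to line.

*Assumption 1.* The set $G$ is non-empty, compact and equal to the closure of its interior. Every $\theta\in G$ is of at least one of the following types.

(R) Near $\theta$, $G=\{q_i\le0,\ i=1,\dots,s\}$ with continuously differentiable $q_i$, and some vector $d$ satisfies $\langle\nabla q_i(\theta),d\rangle<0$ for all active $i$ (the Mangasarian–Fromovitz condition).

(S) The intersection of $G$ with some closed ball centered at $\theta$ is subanalytic.

Under Assumption 1 of Sadegh (1997), all points are of type (R). Type (S) covers arbitrary finite systems of real analytic or semialgebraic constraints, and finite unions of such sets. See van den Dries and Miller (1996) for the standard properties of subanalytic sets.

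Let $\Delta_k$ be random perturbations with $|\Delta_k|\le\alpha_0$. Let $G_k$ be non-empty closed sets such that $B(\theta,\alpha_0c_k)\subset G$ for all $\theta\in G_k$, and $\sup_{\theta\in G}\operatorname{dist}(\theta,G_k)\to0$. For small $c_k$, one may take $G_k=\{\theta:B(\theta,\alpha_0c_k)\subset G\}$. Let $P$ and $P_k$ be measurable choices of nearest points in $G$ and $G_k$. Starting from $\hat\theta_1\in G$, the algorithm is
$$\hat\theta_{k+1}=P(\hat\theta_k-a_k\hat g_k),\qquad \hat g_{ki}=\frac{y_k^{(+)}-y_k^{(-)}}{2c_k\Delta_{ki}},\tag{1}$$
where
$$y_k^{(\pm)}=L\big(P_k(\hat\theta_k)\pm c_k\Delta_k\big)+\epsilon_k^{(\pm)}.$$
Both measurements are taken in $G$. Let $\mathcal F_k$ denote the history before iteration $k$, and put $\epsilon_k=\epsilon_k^{(+)}-\epsilon_k^{(-)}$.

*Assumption 2.* The gains are positive and tend to zero, $\sum a_k=\infty$, and $\sum(a_k/c_k)^2<\infty$. The vector $\Delta_k$ is independent of $\mathcal F_k$ and has independent zero-mean components. Moreover, $E(\epsilon_k\mid\mathcal F_k,\Delta_k)=0$, and $E\Delta_{ki}^{-2}$ and $E(\epsilon_k/\Delta_{ki})^2$ are bounded.

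By uniform continuity of $g$, the noise-free part of $(y_k^{(+)}-y_k^{(-)})/(2c_k)$ is $\langle g(\hat\theta_k),\Delta_k\rangle+o(1)$, uniformly. Hence
$$\hat g_k=g(\hat\theta_k)+b_k+e_k,\qquad E(e_k\mid\mathcal F_k)=0,\qquad E|\hat g_k|^2\le C/c_k^2,\tag{2}$$
where $b_k$ is $\mathcal F_k$-measurable and tends to zero uniformly.

Without a constraint qualification, the Kuhn–Tucker set may be empty, so stationarity must be defined in terms of $G$ itself. Call a Lipschitz vector field $v$ on an open set *feasible* if its forward integral curves that start in $G$ remain in $G$. Define
$$S=\{\theta\in G:\ \langle g(\theta),v(\theta)\rangle\ge0\text{ for every feasible field }v\text{ defined near }\theta\}.$$
This set is closed and contains all local minimizers.

A point of type (R) belongs to $S$ exactly when it is a Kuhn–Tucker point. Indeed, a feasible field has $\langle\nabla q_i,v\rangle\le0$ for active $i$, so Kuhn–Tucker points lie in $S$. At any other point of type (R), Farkas' lemma and the addition of a small multiple of $d$ give a direction that strictly decreases $L$ and all active $q_i$. This direction is a constant feasible field. It follows that, for any description of $G$ by $C^1$ inequalities, all points of $S$ are Fritz John points.

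We also use a stronger notion. Let $N(\theta)$ be the cone of proximal normals, that is, of vectors $n$ with $\langle n,x-\theta\rangle\le C|x-\theta|^2$ for some $C$ and all $x\in G$. The Clarke normal cone $N^C(\theta)$ is the closed convex hull of the limits of proximal normals at points tending to $\theta$. Define the closed set
$$S_C=\{\theta\in G:\ \operatorname{dist}(-g(x_i),N^C(x_i))\to0\text{ for some sequence }x_i\to\theta\text{ in }G\}.$$
Suppose that $G=\{q_i\le0\}$ near $\theta$, with $C^1$ functions satisfying the *error bound*
$$\operatorname{dist}(x,G)\le C\max_i\max\{q_i(x),0\}\quad\text{for }x\text{ near }\theta.\tag{3}$$
Near $\theta$, the limiting normal cone is then the cone generated by the active gradients (Ioffe and Outrata, 2008). It is convex and has a closed graph, so $\theta\in S_C$ exactly when $\theta$ is a Kuhn–Tucker point. Condition (3) is weaker than the Mangasarian–Fromovitz condition.

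*Assumption 3.* The set $L(S)$ has empty interior.

**Proposition 1.** Let Assumptions 1 and 2 hold.

(a) Almost surely, some limit point of $\{\hat\theta_k\}$ lies in $S$.

(b) If Assumption 3 holds, then almost surely $L(\hat\theta_k)$ converges and
$$\operatorname{dist}(\hat\theta_k,S)\to0.$$
Assumption 3 is automatic if $G$ is subanalytic and $L$ is subanalytic or of class $C^p$.

(c) There is a $\gamma_0>0$, depending only on $G$, with the following property. Suppose that Assumption 3 holds and that, for some $C$,
$$\frac1{Ck}\le a_k\le\frac C{\sqrt k},\qquad c_k\ge\frac{k^{-\gamma_0}}C,\qquad E\{(\epsilon_k/\Delta_{ki})^2\mid\mathcal F_k\}\le C.$$
Then $\operatorname{dist}(\hat\theta_k,S_C)\to0$ almost surely. In particular, every limit point at which (3) holds is a Kuhn–Tucker point.

The proof uses two lemmas, which rest on three known results. Let $Y\subset\mathbb R^p$ be compact and subanalytic, and let $x_0\in Y$.

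(F1) *Lipschitz stratification* (Parusiński, 1994, in the vector-field form of Parusiński, 1988). There are closed subanalytic sets
$$\emptyset=Y^{-1}\subset Y^0\subset\dots\subset Y^p=Y,\qquad x_0\in Y^0,$$
such that each $M_j=Y^j\setminus Y^{j-1}$ is empty or a smooth $j$-dimensional manifold, and the following holds. For $x\in M_j$, let $\Pi_x$ be the orthogonal projection onto the tangent space of $M_j$, and call a field $v$ *tangent* at $x$ if $\Pi_xv(x)=v(x)$. If $W$ is closed and $Y^{j-1}\subset W\subset Y^j$, then every $\Lambda$-Lipschitz tangent field on $W$ extends to a $C\Lambda$-Lipschitz tangent field on $Y^j$. Here $C$ depends only on the stratification.

(F2) *Quasi-convex decomposition* (Kurdyka, 1992). Each $M_j$ is a finite union of pieces such that any two points $x,y$ of a piece are joined, within that piece, by a curve of length at most $C|x-y|$.

(F3) *Whitney extension* (Stein, 1970, Chapter VI, Theorem 4, followed by a cut-off and a change of scale). Let $W$ be closed, and let $\nu:W\to\mathbb R^p$ satisfy
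$$|\nu|\le K,\qquad \operatorname{Lip}\nu\le K\Lambda,\qquad|\langle\nu(x),y-x\rangle|\le K\Lambda|x-y|^2\quad(x,y\in W).$$
Then there is a function $h$ on $\mathbb R^p$ with $h=0$ and $\nabla h=\nu$ on $W$, which vanishes outside the $1/\Lambda$-neighborhood of $W$. It satisfies $|h|\le CK/\Lambda$, $|\nabla h|\le CK$ and $\operatorname{Lip}\nabla h\le CK\Lambda$, with $C=C(p)$.

List the closures of all the pieces in (F2) as $E_1,\dots,E_J$, in order of non-decreasing $j$. They cover $Y$. Note that a tangent field vanishes at $x_0$ and is orthogonal to the proximal normals of $Y$.

**Lemma 1.** Let $w$ be a vector field on $\mathbb R^p$ with $|w|\le1$ and $\operatorname{Lip}w\le\Lambda$, where $\Lambda>0$. There is a function $H$ such that

(i) $w-\nabla H$ is tangent at every point of $Y$;

(ii) $|H|\le C/\Lambda$, $|\nabla H|\le C$ and $\operatorname{Lip}\nabla H\le C\Lambda$, with $C$ independent of $w$ and $\Lambda$;

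(iii) $w(y)-\nabla H(y)=\Pi_yw(y)$ whenever $y\in E_i$ and $\operatorname{dist}(y,E_1\cup\dots\cup E_{i-1})>1/\Lambda$.

*Proof.* We correct the field on one set $E_i$ at a time. Suppose that the current field $\tilde w$ satisfies $|\tilde w|\le C$ and $\operatorname{Lip}\tilde w\le C\Lambda$, and is tangent on $W=E_1\cup\dots\cup E_{i-1}$. Let $E_i$ be the closure of a piece of $M_j$, so that $Y^{j-1}\subset W\subset Y^j$. Put
$$\nu(x)=(I-\Pi_x)\tilde w(x),\qquad x\in Y^j.$$
Then $\nu=0$ on $W$.

We first show that $\nu$ is $C\Lambda$-Lipschitz on $Y^j$. This is clear for $j=0$. For $j\ge1$, let $D(x)=\operatorname{dist}(x,Y^{j-1})$. Use (F1) to extend the restriction of $\tilde w$ to $Y^{j-1}$ to a tangent field $v$ on $Y^j$. The difference $f=\tilde w-v$ is $C\Lambda$-Lipschitz, and
$$|f(x)|\le C\Lambda D(x),\qquad \nu(x)=(I-\Pi_x)f(x).$$
This settles pairs of points of which one is in $Y^{j-1}$.

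Now let $x,y\in M_j$, and let $\tau$ be a unit tangent vector at $x$. The field equal to $\tau$ at $x$ and to zero on $Y^{j-1}$ has Lipschitz constant $1/D(x)$. Extending it by (F1) gives $|(I-\Pi_y)\tau|\le C|x-y|/D(x)$. The two tangent spaces have equal dimension, so $\|\Pi_x-\Pi_y\|\le C|x-y|/D(x)$. Therefore
$$|\nu(x)-\nu(y)|\le\|\Pi_x-\Pi_y\|\,|f(x)|+|f(x)-f(y)|\le C\Lambda|x-y|.$$

Next we verify that
$$|\langle\nu(x),y-x\rangle|\le C\Lambda|x-y|^2,\qquad x,y\in W\cup E_i.\tag{4}$$
If either point is in $W$, then $|\nu(x)|\le C\Lambda|x-y|$, which gives (4). If both lie in the piece, join them by a curve $\sigma$ as in (F2), parametrized by arc length. Since $\sigma$ lies in $M_j$, we have $\langle\nu(\sigma),\sigma'\rangle=0$ almost everywhere. Thus
$$|\langle\nu(x),y-x\rangle|=\Big|\int\langle\nu(x)-\nu(\sigma(t)),\sigma'(t)\rangle\,dt\Big|\le C\Lambda|x-y|^2.$$
Continuity extends this to $E_i$.

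Apply (F3) on $W\cup E_i$ to obtain $h_i$. The field $\tilde w-\nabla h_i$ is tangent on $W\cup E_i$ and satisfies the induction bounds with a larger $C$. After $J$ steps, $H=\sum h_i$ satisfies (i) and (ii). At a point $y$ as in (iii), the functions $h_1,\dots,h_{i-1}$ vanish nearby, so $\nabla h_i(y)=(I-\Pi_y)w(y)$. All later corrections have zero gradient on $E_i$. This proves (iii). □

Call a function $F$ with Lipschitz gradient on $\mathbb R^p$ *admissible* on an open set $U$ if
$$\langle\nabla F(x),n\rangle\ge0\qquad\text{for all }x\in G\cap U,\ n\in N(x).$$

**Lemma 2.** Every $x_0\in G$ is the center of an open ball $U$ with the following property. For $|u|\le2$ and $\varepsilon,r\in(0,1)$, there is a function $F$, admissible on $U$, such that
$$|F(x)-\langle u,x\rangle|\le r,\qquad|\nabla F(x)-u/2|\le|u|/2+\varepsilon\qquad(x\in G\cap U).\tag{5}$$
If $x_0$ is of type (S), one can also arrange $\operatorname{Lip}\nabla F\le C_\varepsilon/r$, with $C_\varepsilon$ independent of $u$ and $r$.

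*Proof.* By scaling, it suffices to take $|u|=1$.

*Type (S).* Choose $U$ such that $Y=G\cap\overline U$ is subanalytic. Fix $R\ge2$ and a positive integer $m$. For $l=1,\dots,m$, apply Lemma 1 to the constant field $u$ with $\Lambda_l=R^{2l}/r$, obtaining $H_l$. Put
$$F_l(x)=\langle u,x\rangle-H_l(x),\qquad F=\frac1m\sum_lF_l.$$
The gradient of $F$ is tangent, so $F$ is admissible. Also $|F-\langle u,\cdot\rangle|\le Cr/R^2$ and $\operatorname{Lip}\nabla F\le CR^{2m}/r$.

Fix $x\in Y$. Call $l$ exceptional if one of the numbers $\operatorname{dist}(x,E_i)$ lies in $(1/(R\Lambda_l),R/\Lambda_l]$. These intervals are disjoint, so at most $J$ indices are exceptional.

For any other $l$, take the least $i$ with $\operatorname{dist}(x,E_i)\le1/(R\Lambda_l)$, and a point $y\in E_i$ nearest to $x$. All earlier sets are farther than $1/\Lambda_l$ from $y$. Lemma 1 gives $\nabla F_l(y)=\Pi_yu$, and hence $|\nabla F_l(x)-\Pi_yu|\le C/R$. Since $|\Pi_yu-u/2|=1/2$, averaging yields
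$$|\nabla F(x)-u/2|\le\tfrac12+C/R+CJ/m.$$
Now choose $R$ and $m$ large, depending on $\varepsilon$.

*Type (R).* Choose $U$ small enough that the Mangasarian–Fromovitz condition holds uniformly, with the same $d$, on a neighborhood of $\overline U$. There every $n\in N(x)$ is a non-negative combination of active gradients, with coefficients at most $C|n|$. Hence, uniformly for $x,y\in G$ in that neighborhood,
$$\langle n,d\rangle\le-|n|/C,\qquad\langle n,y-x\rangle\le o(|y-x|)\,|n|.\tag{6}$$
For small $\lambda>0$, consider the Moreau envelope
$$\Phi(z)=\min_{y\in G}\{\langle u,y\rangle+|z-y|^2/(2\lambda)\}.$$
It is locally Lipschitz. Almost everywhere its gradient is $w=(z-y)/\lambda$, where $y$ is a minimizer. This $y$ is a point of $G$ nearest to $z-\lambda u$, so $w-u\in N(y)$.

Let $x\in G\cap U$ and $|z-x|\le\lambda^2$. Then $|w|\le3$, $x-y=\lambda w+O(\lambda^2)$, and $\Phi(z)=\langle u,x\rangle+O(\lambda)$. Applying (6) at $y$ and at $x$ gives, as $\lambda\to0$,
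$$|w-u/2|^2-\tfrac14=\langle w-u,w\rangle\le o(1),\qquad\langle w,n\rangle\ge-o(1)|n|\quad(n\in N(x)).$$
Both bounds are convex conditions on $w$. They therefore hold for the gradient at $x$ of a mollification of $\Phi$ at scale $\lambda^2$. By (6), subtracting an $o(1)$ multiple of $\langle d,\cdot\rangle$ makes the inner products with normals non-negative. A cut-off far from $G$ completes the construction. □

*Proof of Proposition 1.* Put $n_k=\hat\theta_k-a_k\hat g_k-\hat\theta_{k+1}$. Then $n_k\in N(\hat\theta_{k+1})$ and $|n_k|\le a_k|\hat g_k|$. Let $F$ be admissible on $U$, and let $\hat\theta_{k+1}\in U$. Expanding $F(\hat\theta_k-a_k\hat g_k)$ about $\hat\theta_k$ and about $\hat\theta_{k+1}$ gives
$$F(\hat\theta_{k+1})\le F(\hat\theta_k)-a_k\langle\nabla F(\hat\theta_k),\hat g_k\rangle+(\operatorname{Lip}\nabla F)\,a_k^2|\hat g_k|^2.\tag{7}$$

By (2), almost surely $\sum a_k^2|\hat g_k|^2<\infty$, and in particular $\hat\theta_{k+1}-\hat\theta_k\to0$. The martingale $\sum a_k\langle\nabla F(\hat\theta_k),e_k\rangle$ is bounded in mean square, so it converges almost surely. Put $t_k=\sum_{j<k}a_j$. Then almost surely, as $k\to\infty$,
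$$F(\hat\theta_l)-F(\hat\theta_k)\le-\sum_{j=k}^{l-1}a_j\langle\nabla F(\hat\theta_j),g(\hat\theta_j)\rangle+o(1),\tag{8}$$
uniformly over $l\ge k$ with $t_l-t_k\le1$ and $\hat\theta_k,\dots,\hat\theta_l\in U$. We shall use (8) for countably many $F$, and we discard the corresponding null sets.

*Step 1: limit curves.* Cover $G$ by finitely many balls from Lemma 2. Apply (8) to the functions in (5), for rational $u$ and a sequence $\varepsilon=r\to0$. While the iterates stay in one ball,
$$\langle u,\hat\theta_l-\hat\theta_k\rangle\le\tfrac12\sum_{j=k}^{l-1}a_j\big(|u||g(\hat\theta_j)|-\langle u,g(\hat\theta_j)\rangle\big)+o(1).\tag{9}$$
The coordinate directions give $|\hat\theta_l-\hat\theta_k|\le C(t_l-t_k)+o(1)$. The cover has a positive Lebesgue number, and the steps tend to zero. So, from every large $k$, the iterates do stay in one ball for a fixed positive length of time.

Interpolate the points $(t_k,\hat\theta_k)$ linearly. By the Arzelà–Ascoli argument, every sequence of time shifts tending to infinity has a subsequence converging locally uniformly to a Lipschitz curve $x(t)$, $t\ge0$. Call this a limit curve. Limit curves lie in the set $\Gamma$ of limit points of $\{\hat\theta_k\}$, and one starts at each point of $\Gamma$.

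By (9), for almost every $t$ we have $\langle u,\dot x+g(x)/2\rangle\le|u||g(x)|/2$ for all $u$. Thus $|\dot x+g(x)/2|\le|g(x)|/2$, or equivalently
$$\frac d{dt}L(x(t))\le-|\dot x(t)|^2.\tag{10}$$

*Step 2: strict descent outside $S$.* Let $x_0\in G\setminus S$. We claim that some $F$ is admissible near $x_0$ and has $\langle\nabla F,g\rangle>0$ there. For type (R), take $F=-\langle v,\cdot\rangle$, where $v$ is a constant feasible descent direction.

For type (S), take a feasible field $v$ with $\langle g(x_0),v(x_0)\rangle<0$. Rescale it and extend it from a neighborhood of $x_0$ to a Lipschitz field on $\mathbb R^p$ bounded by one. Apply Lemma 1 to the intersection of $G$ with a small closed ball about $x_0$, and put $F=-H$. Then $\langle\nabla F,n\rangle=-\langle v,n\rangle\ge0$ for all normals at points near $x_0$. Also $\nabla F(x_0)=-v(x_0)$, because $x_0\in Y^0$. This proves the claim.

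Countably many such neighborhoods cover $G\setminus S$. By (8), no limit curve stays at a point of $G\setminus S$ over an interval of time. Together with (10), this gives
$$x(0)\notin S\quad\Longrightarrow\quad L(x(t))<L(x(0))\ \text{ for all }t>0.\tag{11}$$
A minimizer of $L$ on $\Gamma$ must therefore lie in $S$, which proves (a).

*Step 3: proof of* (b). Suppose that $L(\hat\theta_k)$ does not converge. By Assumption 3, there are levels
$$\liminf L(\hat\theta_k)<\lambda<\lambda'<\limsup L(\hat\theta_k),\qquad\lambda\notin L(S).$$
There are infinitely many upcrossings of $[\lambda,\lambda']$. Start each at the last index at which $L\le\lambda$. By Step 1, their durations are eventually bounded below. They yield a limit curve with $L(x(0))=\lambda$ and $L(x(t))\ge\lambda$ for small $t$, contradicting (11).

Hence $L$ is constant on $\Gamma$. By (11), $\Gamma\subset S$. By (10), all limit curves are constant, so
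$$\max\{|\hat\theta_l-\hat\theta_k|:0\le t_l-t_k\le R\}\to0\quad\text{for every }R.\tag{12}$$

Now let $G$ be subanalytic, take $Y=G$, and let $x\in S$. Apply Lemma 1 to the constant field $u=-g(x)/(1+|g(x)|)$. Part (iii), with the least $i$ such that $x\in E_i$ and with $\Lambda$ large, gives a Lipschitz tangent field whose value at $x$ is $\Pi_xu$. A Lipschitz field having non-positive inner product with all proximal normals is feasible (Bony, 1969). Therefore $\Pi_xg(x)=0$. Under either hypothesis on $L$, the strata split into finitely many $C^p$ manifolds on which $L$ is $C^p$. Sard's theorem shows that $L(S)$ has measure zero.

*Step 4: choice of $\gamma_0$.* Let $Y$ be compact and subanalytic, with normal cones taken relative to $Y$. We claim that there is a $\mu\ge1$ such that, for all small $\delta>0$, all $x\in Y$ and all unit vectors $w$, there are $y\in Y\cap B(x,\delta)$ and $|v|\le1$ with
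$$\begin{aligned}\langle w,v\rangle&\ge\operatorname{dist}(w,N^C(y))-\delta,\\ \langle v,n\rangle&\le\delta|n|\quad\text{for }n\in N(z),\ z\in Y,\ |z-x|\le\delta^\mu.\end{aligned}\tag{13}$$

Given $y$ and a unit vector $w'$, choose $v$ in the polar cone of $N^C(y)$ with $|v|\le1$ and $\langle w',v\rangle=\operatorname{dist}(w',N^C(y))$. By the definition of $N^C(y)$, the inequality $\langle v,n\rangle\le\delta|n|$ holds for normals at all points near $y$. So this pair $y,v$ serves all $(x,w)$ near $(y,w')$, with some positive radius in place of $\delta^\mu$. By compactness, one radius works for all $(x,w)$. The supremum of such radii, capped at one, is a positive globally subanalytic function of $\delta$. It therefore exceeds a power of $\delta$ near zero, which proves the claim.

Take one $\mu$ for all the sets $G\cap\overline U$ of type (S) in the finite cover, and put
$$\gamma_0=\frac1{10(\mu+1)}.$$

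*Step 5: proof of* (c). Points of $S$ of type (R) belong to $S_C$. It is therefore enough to take $x^*\in G\setminus S_C$ in a ball $U$ of type (S), and to find a neighborhood of $x^*$ that is almost surely visited only finitely often. Countably many such neighborhoods then cover all these points.

After rescaling the measurements and $a_k$, assume that $g^*=g(x^*)$ is a unit vector. Choose $\eta\in(0,1/2]$ and $\rho>0$ such that $B^*=B(x^*,2\rho)\subset U$ and, on $G\cap B^*$,
$$\operatorname{dist}(-g^*,N^C(\cdot))\ge2\eta,\qquad|g-g^*|\le\varepsilon:=\eta^2/20.$$

Let $R=8\operatorname{diam}(G)/\eta^2$. For large $k$, put $\ell=k^{-1/4}$ and $\delta=k^{-2\gamma_0}$. Starting at $k$, form $\lceil R/\ell\rceil$ consecutive blocks of indices, each with $\sum a_j\in[\ell,2\ell]$. Since $a_j\ge1/(Cj)$, all these indices are $O(k)$. Thus $E(|\hat g_j|^2\mid\mathcal F_j)\le Ck^{2\gamma_0}$ throughout.

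Consider a block $k'\le j<k''$ with $\hat\theta_{k'}\in B(x^*,\rho)$, and condition on $\mathcal F_{k'}$. Apply (13) with $x=\hat\theta_{k'}$ and $w=-g^*$. This gives a vector $v$ with $\langle g^*,v\rangle\le-\eta$. Take $F$ from Lemma 2 with $u=g^*+\eta v$ and $r=\varepsilon\ell$. Put
$$V=\sum_ja_j|\hat g_j|,\qquad w_j=(\nabla F(\hat\theta_j)-\eta v)\,\mathbf 1\{\hat\theta_j\in B^*\}.$$

The iterates of the block stay within $2V$ of $\hat\theta_{k'}$. If $V\le\rho/2$, they stay in $B^*$, and (13) gives $\sum\langle v,n_j\rangle\le\delta V+2V^2/\delta^\mu$. Combining this with (5) and (7), and using $g^*=u-\eta v$, we obtain
$$\langle g^*,\hat\theta_{k''}-\hat\theta_{k'}\rangle\le2\varepsilon\ell-\sum a_j\langle w_j,\hat g_j\rangle+\frac C\ell\sum a_j^2|\hat g_j|^2+\delta V+\frac{2V^2}{\delta^\mu}.\tag{14}$$
For large $k$, (14) also holds when $V>\rho/2$. In that case its left side and its first sum are $O(V)$, and the last term dominates them.

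The conditional mean of $V^2$ is at most $C\ell^2k^{2\gamma_0}$. The last three terms of (14) therefore have conditional mean
$$O\big(k^{-1/2+2\gamma_0}+\ell k^{-\gamma_0}+\ell^2k^{1/5}\big)=o(\ell).$$
On $G\cap B^*$, (5) gives
$$\langle\nabla F,g^*\rangle\ge\tfrac12(\langle u,g^*\rangle-|u||g^*|)-\varepsilon\ge-\tfrac14|u-g^*|^2-\varepsilon\ge-\tfrac14\eta^2-\varepsilon.$$
Since $|w_j|\le3$, it follows that whenever $\hat\theta_j\in B^*$,
$$E(\langle w_j,\hat g_j\rangle\mid\mathcal F_j)\ge\tfrac34\eta^2-4\varepsilon-o(1)\ge\tfrac12\eta^2.$$
The conditional probability that $V>\rho/2$ tends to zero. Hence, for large $k$,
$$E(\langle g^*,\hat\theta_{k''}-\hat\theta_{k'}\rangle\mid\mathcal F_{k'})\le-\eta^2\ell/4.$$

Sum this over the blocks, stopping at the first one that starts outside $B(x^*,\rho)$. The total decrease is at most $\operatorname{diam}G$. So, given $\mathcal F_k$, the probability that all blocks start in $B(x^*,\rho)$ is at most $1/2$.

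Let $A_n$ be the event that $|\hat\theta_l-\hat\theta_k|\ge\rho/2$ for some $l\ge k\ge n$ with $t_l-t_k\le2R+2$. We have shown that $\Pr(A_n\mid\mathcal F_k)\ge1/2$ whenever $k\ge n$ is large and $\hat\theta_k\in B(x^*,\rho/2)$. By Lévy's zero–one law, infinitely many visits to this ball imply, almost surely, that every $A_n$ occurs. By (12), this has probability zero. □

*Remark 1.* The choice $a_k=a/k^\alpha$ with $1/2<\alpha\le1$, and $c_k=c/\log(k+1)$, meets the gain conditions of (c) for every $G$. The user need not know $\gamma_0$.

*Remark 2.* Parts (a) and (b) use the gradient estimate only through (2). They therefore also hold for the projection finite-difference algorithm.

*Remark 3.* The interior of $G$ was used only to place the measurements. If $g$ is Lipschitz, a different two-measurement estimate extends (a) and (b) to non-empty compact sets whose points are of type (R) or (S), including sets given by equality constraints.

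Let $\mathcal D=\{h:|h|\le1,\ \hat\theta_k+c_kh\in G\}$. Choose $h_1,\dots,h_p\in\mathcal D$ successively, each as far as possible from the span of its predecessors, and let $M$ be the matrix with these columns. By back substitution, every $h\in\mathcal D$ equals $M\lambda$ with $|\lambda_i|\le2^p$. Choose $\kappa_k\to0$ so slowly that $c_k/\kappa_k\to0$ and $\sum(a_k/(c_k\kappa_k))^2<\infty$. Draw $i$ uniformly, take measurements $y'$ at $\hat\theta_k+c_kh_i$ and $y$ at $\hat\theta_k$, and put
$$\hat g_k=p\,(MM^T+\kappa_k^2I)^{-1}h_i\,(y'-y)/c_k.$$
For conditionally centered noise of bounded variance, $E|\hat g_k|^2\le C/(c_k\kappa_k)^2$ and
$$b_k=-\kappa_k^2(MM^T+\kappa_k^2I)^{-1}g(\hat\theta_k)+O(c_k/\kappa_k).$$
Thus $b_k$ is bounded, and $\langle h,b_k\rangle\to0$ uniformly for $h\in\mathcal D$. If $F$ is admissible on $U$, then $-\nabla F$ is feasible there. Following its flow shows that $\nabla F(\hat\theta_k)$ is within $O(c_k)$ of a bounded multiple of an element of $\mathcal D$, uniformly on compact subsets of $U$. Hence (8) holds on slightly smaller sets, and Steps 1–3 apply.

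## 3. *Illustrative examples*

We begin with a variant of the cusp of Kuhn and Tucker (1951). Minimize $L=\theta_1+\theta_3^2$ subject to
$$0\le\theta_2\le(2+\theta_3)\theta_1^3,\qquad\theta_1\le1,\qquad-1\le\theta_3\le1.$$
There are no Kuhn–Tucker points, and the whole edge $\theta_1=\theta_2=0$ consists of Fritz John points. All other points are of type (R). The fields $\pm(0,\theta_2/(2+\theta_3),1)$ preserve $\theta_1$ and $\theta_2/(2+\theta_3)$. At each point of the edge with $\theta_3\ne0$, one of them is feasible and decreases $L$. So $S=\{0\}$, and under Assumption 2 the iterate converges almost surely to the minimizer.

The second example shows that $S$ cannot be replaced by $S_C$ in part (b), and that no single $\gamma_0$ serves all sets in part (c). Write $\theta=(x,z)\in\mathbb R\times\mathbb R^{p-1}$. For rational $\beta>1$, let
$$L=x,\qquad G=\{\pm x\le1,\ \ \pm z_i\le|x|^\beta,\ i=1,\dots,p-1\}.\tag{15}$$
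The constraints are $C^1$ and semialgebraic. Clipping the coordinates shows that (3) holds everywhere. The active gradients are linearly independent except at the origin. The Kuhn–Tucker set, which equals $S_C$, is the face $x=-1$, and $S$ is contained in the union of this face and the origin.

**Proposition 2.** Let $\gamma>0$, $\alpha\le1$ and $\alpha-\gamma>1/2$. Let all $\Delta_{ki}$ and $\epsilon_k^{(\pm)}$ be independent and equal to $\pm1$ with equal probability. Take $a_k=(Ak)^{-\alpha}$, $c_k=(Ak)^{-\gamma}$ and $\hat\theta_1=(1/2,0)$. There are $\beta$ and $p$, depending only on $\alpha$ and $\gamma$, such that for problem (15)
$$\Pr(\hat\theta_k\to0)\to1\qquad\text{as }A\to\infty.$$

The mechanism is the entropic repulsion of a diffusion from the neck of a channel (Zwanzig, 1992).

*Proof.* The hypotheses imply $\alpha>2\gamma$. Choose $\beta>1$ so close to one that
$$\kappa=(\alpha-\gamma)/\beta-(\alpha-2\gamma)>0.$$
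Choose an integer $m$ with $2m\kappa>1$, and let $p=12m+21$. Put
$$s_k=a_k/c_k,\qquad T_k=s_k^2/a_k,\qquad r_k=3s_k^{1/\beta},\qquad Q(\theta)=x^2+\beta|z|^2.$$
Below, $o(1)$ refers to $A\to\infty$, uniformly in $k$. The quantities $T_k$, $a_k/s_k$, $s_k/r_k$ and $r_k/T_k=3(Ak)^{-\kappa}$ are all $o(1)$.

Since $L$ is linear, the point before projection has the form
$$\theta'=\hat\theta_k+(s_k\chi-a_k\xi_0)\xi.$$
Here $\xi=(\xi_0,\dots,\xi_{p-1})$ is uniform on $\{\pm1\}^p$ and $\chi$ is uniform on $\{0,1\}$. They are independent of each other and of the past.

Suppose that $\hat\theta_k=(x,z)$ lies in the zone
$$Z_k=\{\theta\in G:x>0,\ r_k\le\sqrt{Q}\le T_k\}.$$
Then $\sqrt Q=x(1+o(1))$ and $x^\beta\ge2s_k$. Near the origin, the flow of $\nabla Q=2(x,\beta z)$ preserves $G$ in both time directions. So $\nabla Q$ is orthogonal to the normals, and
$$Q(\hat\theta_{k+1})=Q(\theta')-Q(n_k).$$

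We bound $|n_k|$ by clipping the $z$-coordinates of $\theta'$. The half-width $x^\beta$ changes by $o(s_k)$ in one step. Coordinate $i$ must be clipped by at most $(1+o(1))s_k$ if $\chi=1$ and $\xi_iz_i>0$, and by $o(s_k)$ otherwise. The first case has probability at most $1/4$. Conditionally on $\mathcal F_k$, therefore,
$$EQ(n_k)\le\big(\tfrac14\beta(p-1)+o(1)\big)s_k^2,$$
$$EQ(\theta')-Q(\hat\theta_k)\ge-2a_kx+\tfrac12\big(1+\beta(p-1)\big)s_k^2.$$

Since $a_kx\le s_k^2$, the increment of $Q$ has conditional mean at least
$$\big(\tfrac14(p-1)-2\big)s_k^2=3(m+1)s_k^2.$$
Its absolute value is at most $(2+o(1))s_k\sqrt Q=o(Q)$. By Taylor's formula, the increment of $Q^{-m}$ has conditional mean at most
$$-m(m+1)Q^{-m-1}s_k^2\,(3-2-o(1))\le0.$$
Thus $Q(\hat\theta_k)^{-m}$ is a supermartingale while the iterate stays in the zones.

The steps have size $O(s_k)=o(r_k)$, so $x$ remains positive as long as $\sqrt{Q(\hat\theta_k)}\ge r_k$. Suppose that this inequality first fails at index $l$. Let $k<l$ be the last index with $\sqrt{Q(\hat\theta_k)}>T_k$. Then $\sqrt{Q(\hat\theta_{k+1})}\ge T_k/2$, and the iterate remains in the zones from $k+1$ until $\sqrt Q$ falls below $r_l\le r_k$. For each fixed $k$, the supermartingale maximal inequality bounds the probability of such an excursion by $(2r_k/T_k)^{2m}$. The probability of failure is therefore at most
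$$\sum_k6^{2m}(Ak)^{-2m\kappa},$$
which tends to zero as $A\to\infty$.

Outside this event, $x$ stays positive. Since $L(S)$ is finite, Proposition 1(b) applies and forces $\hat\theta_k\to0$. □

Proposition 2 covers the exponents $\alpha=0.602$, $\gamma=0.101$ used by Sadegh (1997). On the same problem, the gains of Remark 1 give almost-sure convergence to the optimal face.

## 4. *Concluding remarks*

Under a Sard condition and the usual assumptions on gains and noise, projection SPSA converges to the stationary set $S$ on every compact subanalytic set that is the closure of its interior. No constraint qualification is required. At degenerate points the decay of the perturbation size matters. Sufficiently slow decay gives Kuhn–Tucker points under an error bound, whereas every admissible power law can fail to do so in a high enough dimension.

The results concern convergence to a set and assume exact projections. They give no rate, and they do not cover degenerate constraints that are smooth but not subanalytic. It would be of interest to determine the best exponent $\gamma_0$ for a given set, and to find when the Sard condition can be omitted.

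## References

Benaïm, M. (1999) Dynamics of stochastic approximation algorithms. In *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. 1709, pp. 1–68. Springer, Berlin.

Bianchi, P., Hachem, W. and Schechtman, S. (2024) Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.* **49**, 1761–1790.

Bony, J.-M. (1969) Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés. *Ann. Inst. Fourier* **19**, 277–304.

Borowski, M. and Miasojedow, B. (2025) Convergence of projected stochastic approximation algorithm. arXiv:2501.08256.

Davis, D., Drusvyatskiy, D., Kakade, S. and Lee, J. D. (2020) Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* **20**, 119–154.

Davis, D., Drusvyatskiy, D. and Shi, Z. (2025) Stochastic optimization over proximally smooth sets. *SIAM J. Optim.* **35**, 157–179.

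van den Dries, L. and Miller, C. (1996) Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

Drusvyatskiy, D. and Larsson, M. (2015) Approximating functions on stratified sets. *Trans. Amer. Math. Soc.* **367**, 725–749.

Ioffe, A. D. and Outrata, J. V. (2008) On metric and calmness qualification conditions in subdifferential calculus. *Set-Valued Anal.* **16**, 199–227.

Jia, Z., Wei, Z. and Spall, J. C. (2023) Switch updating in SPSA algorithm for stochastic optimization with inequality constraints. arXiv:2302.02536.

Kuhn, H. W. and Tucker, A. W. (1951) Nonlinear programming. In *Proc. Second Berkeley Symp. on Mathematical Statistics and Probability*, pp. 481–492.

Kurdyka, K. (1992) On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Math. 1524, pp. 316–322. Springer, Berlin.

Kushner, H. J. and Clark, D. S. (1978) *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer, New York.

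Lai, L. and Song, M. (2025) On the diameter of subgradient sequences in o-minimal structures. Preprint.

Mostowski, T. (1985) Lipschitz equisingularity. *Dissertationes Math.* **243**.

Parusiński, A. (1988) Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* **38**, 189–213.

Parusiński, A. (1994) Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* **27**, 661–696.

Paul, A. K. and Bhatnagar, S. (2025) Zeroth-order non-smooth non-convex optimization via Gaussian smoothing. arXiv:2508.11073.

Sadegh, P. (1997) Constrained optimization via stochastic approximation with a simultaneous perturbation gradient approximation. *Automatica* **33**, 889–892.

Spall, J. C. (1992) Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Autom. Control* **37**, 332–341.

Stein, E. M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, Princeton, NJ.

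Stroock, D. W. and Varadhan, S. R. S. (1971) Diffusion processes with boundary conditions. *Comm. Pure Appl. Math.* **24**, 147–225.

Wang, I.-J. and Spall, J. C. (2008) Stochastic optimisation with inequality constraints using simultaneous perturbations and penalty functions. *Int. J. Control* **81**, 1232–1238.

Ye, J. and Na, S. (2026) Online statistical inference for derivative-free constrained stochastic optimization. arXiv:2611.31687.

Zwanzig, R. (1992) Diffusion past an entropy barrier. *J. Phys. Chem.* **96**, 3926–3930.
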